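# Recovering long periodic chains from the spectrum of their Kronecker sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We first consider sums of roots, one taken from each of several recurrences $p_{n+1}=Qp_n+\gamma p_{n-1}$ of monic polynomials, with $\gamma\ne0$ and a mild condition on $p_0,p_1$. We show that the limiting moments of these sums determine the number of recurrences, and the limiting curves of each up to translation. We then extend the argument to finite $n$ and apply it to chains, meaning complex periodic tridiagonal matrices with non-zero off-diagonal entries. Two Kronecker sums of at most $\delta$ chains, with periods at most $K$ and lengths at least $(9K)^{2\delta}$, are cospectral if and only if their chains are cospectral up to order and shifts that add up to zero. The bound does not depend on the entries. The same holds for Laplacians of paths with positive periodic weights. We also show that the statement can fail for short chains, and that its analogue for Kronecker products fails for arbitrarily long chains.

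***Keywords.*** polynomial recurrence relations; $k$-Toeplitz matrices; Kronecker sums; inverse eigenvalue problems; density of states; differential Galois groups.

Consider a lattice $L=M_1\oplus\cdots\oplus M_d$, where $A\oplus B=A\otimes I+I\otimes B$. Each $M_i$ is a *chain*: a complex tridiagonal matrix with periodic entries and no zeros on its two off-diagonals. The characteristic polynomials of a chain of period $k$ satisfy

$$p_{n+1}(z)=Q(z)p_n(z)+\gamma p_{n-1}(z),\qquad \deg Q=k. \tag{1}$$

Hariprasad and Venkatapathi [1] described the roots of such polynomials for large $n$, and evaluated the spectrum of $L$ by adding one eigenvalue from each chain in all possible ways. We ask whether this addition can be undone. *Do the eigenvalues of the lattice, listed with multiplicities but without labels, determine the eigenvalues of its chains?*

Sums of arbitrary lists cannot be undone. For example, dice marked $1,2,2,3,3,4$ and $1,3,4,5,6,8$ give the same sums as two ordinary dice [2]. We prove that no such ambiguity occurs for chains whose lengths exceed an explicit bound, which depends only on the periods and the number of chains (Theorem 3). No symmetry or genericity is assumed.

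The first part of the paper treats the recurrence (1). We show that $\sum e^{t\lambda}$, summed over the roots of $p_n$, agrees to high order with a solution of a differential system whose size is independent of $n$. Generic Galois conjugates of this solution are linear in $\log t$, so products of them can be factored as polynomials in $\log t$. The second part applies this to lattices and gives examples that show the limits of the result.

## 1. Uniqueness of the limiting sets in a sum of roots

Throughout, $Q$ is monic of degree $k\ge1$, $\gamma\neq0$, and $p_0,p_1$ are monic with $\deg p_1=\deg p_0+k$. Let $N=\deg p_n\geq 1$, and put

$$D=Q^2+4\gamma,\qquad H=p_0p_2-p_1^2 .$$

We assume for every recurrence that

$$\deg H\le 2k\quad\text{and}\quad H/D\ \text{is not constant.} \tag{2}$$

This is automatic when $p_0=1$, since $H=p_1(Q-p_1)+\gamma$ is then non-zero and has degree less than $2k$.

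The polynomial $D$ is not a square, because $(T-Q)(T+Q)=4\gamma$ has no polynomial solution $T$. Let $E$ be the set of its zeros of odd multiplicity, and let $\Delta=\prod_{w\in E}(z-w)$. Then $\deg\Delta=2h$ with $1\le h\le k$. Outside a large circle we fix the branches $\sqrt\Delta\sim z^h$ and $\sqrt D\sim z^k$.

A star denotes the automorphism $\sqrt\Delta\mapsto-\sqrt\Delta$ of the field $\mathbb C(z,\sqrt\Delta)$. We write $g^\pm=(g\pm g^*)/2$, so that $g^+$ is rational and $g^-$ is a rational multiple of $\sqrt\Delta$.

Let $r=(Q+\sqrt D)/2$, so that $rr^*=-\gamma$. The continuous part of the limiting set of roots described in [1] is

$$C=\{z:\ Q(z)\in 2i\sqrt\gamma\,[-1,1]\}=\{z:\ |r|=|r^*|\}.$$

Solving (1) gives

$$p_n=\phi+\phi^*,\qquad \phi=\frac{p_1-r^*p_0}{\sqrt D}\,r^n,\qquad \phi\phi^*=(-\gamma)^n\frac HD. \tag{3}$$

At infinity $\phi\sim z^N$, and $\phi^*=\mathcal O(z^{-N})$ by (2).

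For $g$ meromorphic at infinity, define

$$\mathcal Lg(t)=\frac1{2\pi i}\oint e^{tz}g(z)\,dz,$$

where the integral is over a large circle. This is an entire function of exponential type. Since $\mathcal L(z^{-j-1})=t^j/j!$, it vanishes identically if and only if $g$ is a polynomial. We also have

$$\mathcal L(zg)=(\mathcal Lg)',\qquad \mathcal L(g')=-t\,\mathcal Lg,\qquad \mathcal L\big(g(z-s)\big)=e^{st}\mathcal Lg. \tag{4}$$

For a finite multiset $X\subset\mathbb C$ let $Z_X(t)=\sum_{x\in X}e^{xt}$. Sums of multisets are taken with multiplicities, so $Z_{X+X'}=Z_XZ_{X'}$. If $X$ consists of the roots of $p_n$, then $Z_X=\mathcal L(p_n'/p_n)$. Since $p_n/\phi=1+\mathcal O(z^{-2N})$, we get

$$Z_X(t)=G(t)+\mathcal O(t^{2N}),\qquad\text{where } G=\mathcal L(\phi'/\phi). \tag{5}$$

The difference $\phi'/\phi-nr'/r$ does not depend on $n$. Hence the *limiting moments* of the roots are

$$\lim_{n\to\infty}\frac1N\sum_{x\in X}x^j=F^{(j)}(0),\qquad\text{where } F=\mathcal L\Big(\frac{r'}{kr}\Big).$$

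For sums of roots of $d$ recurrences, the limiting moments are therefore the derivatives of $F_1\cdots F_d$ at zero. Our task is to factor products of functions such as $F$ and $G$.

### A differential system with a single logarithm

Both $r'/(kr)$ and $\phi'/\phi$ have the form

$$g(z)=\sum_{w\in\Sigma}\frac{\alpha_w+\beta_w\sqrt{\Delta(z)}}{z-w},\qquad E\subset\Sigma,\qquad g^-\ne0, \tag{6}$$

with $\Sigma$ finite and $\alpha_w,\beta_w$ constant.

To see this, let $\psi$ be $r$ or $\phi$, and let $g=\psi'/\psi$. Take $\Sigma=E$ in the first case, and let $\Sigma$ be the set of zeros of $DH$ in the second. Away from $\Sigma$, both $\psi$ and $\psi^*$ are finite and non-zero. The function $2g^+$ is the logarithmic derivative of the rational function $\psi\psi^*$, which gives the terms with $\alpha_w$. The rational function $g^-/\sqrt\Delta$ vanishes at infinity, is regular away from $\Sigma$, and is $\mathcal O(|z-w|^{-3/2})$ near $w\in\Sigma$. Its poles are therefore simple, which gives the terms with $\beta_w$. Finally, $g^-\neq0$ because $\psi/\psi^*$ is not constant.

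Now let $g$ be any function of the form (6), and put $y_w=\mathcal L\big(\sqrt\Delta/(z-w)\big)$. By (4),

$$y_w'-wy_w=\mathcal L\sqrt\Delta=-\frac1t\,\mathcal L\big((\sqrt\Delta)'\big)=-\frac1{2t}\sum_{v\in E}y_v .$$

Collect the functions $y_w$, and the exponentials $e^{wt}$ for which $\alpha_w\ne0$, into a column $Y$. Then $\mathcal Lg=\ell Y$ for a constant row $\ell$, and

$$Y'=\Big(A+\frac Bt\Big)Y. \tag{7}$$

Here $A$ is diagonal, and $B$ has rank one and trace $-h$. Moreover $\|B\|=h$, where the norm is the largest absolute row sum. The system has at most $2k$ unknowns for $F$, and at most $8k$ for $G$.

Systems of this type, and their relation to Laplace integrals, are classical [3]. The rank-one monodromy described next is also a known feature of such transforms [4].

The eigenvalues of $B$ are $0$ and $-h$. Thus for every $Y_0\in\ker B$, the recursion $(j-B)Y_j=AY_{j-1}$, $j\geq 1$, defines an entire solution $\sum Y_jt^j$ of (7). These solutions form a hyperplane in the solution space, and the monodromy $T$ around $t=0$ fixes each of them. Liouville's formula gives $\det T=e^{2\pi i\operatorname{tr}B}=1$. Hence the image of $T-1$ has dimension at most one and lies in that hyperplane.

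It follows that there is an entire solution $Y^\flat$ such that every solution has the form

$$\widehat Y+c\,Y^\flat\log t, \tag{8}$$

where $\widehat Y$ is single valued and $c\in\mathbb C$ depends linearly on the solution. The singularity at $0$ is regular, so $\widehat Y$ is meromorphic on $\mathbb C$.

### Matching the factors

In the next proof we apply a differential Galois group to an identity and examine the logarithmic terms. Fischler and Rivoal [5] used this device on a linear identity for the Bessel function $J_0$. Here it is used to match the factors of two products.

**Proposition 1.** *Let $G_1,\dots,G_d$ and $\tilde G_1,\dots,\tilde G_{\tilde d}$ be transforms of functions of the form (6), each with its own $\Delta$ and $\Sigma$. Let $X$ be a non-empty finite multiset, and suppose that*

$$G_1\cdots G_d=Z_X\,\tilde G_1\cdots\tilde G_{\tilde d}. \tag{9}$$

*Then $d=\tilde d$ and, after renumbering, $G_i=R_i(t)e^{s_it}\tilde G_i$ with $R_i$ rational and $s_i\in\mathbb C$.*

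*Proof.* Let $\mathbb F$ be the field generated over $\mathbb C(t)$ by the functions $e^{xt}$, $x\in X$, and by the entries of all solutions of the $d+\tilde d$ systems (7). This is a Picard–Vessiot extension. We use three standard facts about its differential Galois group $\Gamma$ [6, Theorem 1.27 and Proposition 1.34]:

- $\Gamma$ is a linear algebraic group in its action on the solutions.
- Its fixed field is $\mathbb C(t)$.
- It is connected if $\mathbb C(t)$ is algebraically closed in $\mathbb F$.

*Step 1: $\Gamma$ is an irreducible variety.* Let $\mathbb M$ be the field of meromorphic functions on $\mathbb C$. By (8), $\mathbb F\subset\mathbb M(\log t)$. The function $\log t$ is transcendental over $\mathbb M$, because it has infinitely many branches. So an element of $\mathbb F$ that is algebraic over $\mathbb C(t)$ lies in $\mathbb M$, and is therefore rational. Thus $\Gamma$ is connected, and hence irreducible.

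*Step 2: the logarithm does occur.* Let $G=\mathcal Lg$ be one of the $G_i$ or $\tilde G_j$, and put $G^\flat=\ell Y^\flat$. By (8),

$$\sigma G=\widehat G_\sigma+c(\sigma)\,G^\flat\log t\qquad(\sigma\in\Gamma), \tag{10}$$

where $\widehat G_\sigma\in\mathbb M$ and $c$ is a regular function on $\Gamma$. We claim that neither $c$ nor $G^\flat$ vanishes identically.

Let $v_1,\dots,v_q$ be a basis of the linear span of the functions $\sigma G$. The Wronskian quotient $y\mapsto W(v_1,\dots,v_q,y)/W(v_1,\dots,v_q)$ is a differential operator whose coefficients are fixed by $\Gamma$, and hence rational. Clearing denominators gives an operator $\Lambda=\sum a_{ij}t^i\partial_t^j$ whose solution space is exactly this span. It suffices to find a solution of $\Lambda$ that is not single valued.

Put $\widehat\Lambda=\sum a_{ij}(-\partial_z)^iz^j$. By (4), $\mathcal L(\widehat\Lambda g)=\Lambda G=0$, so $\widehat\Lambda g$ is a polynomial. Since $\widehat\Lambda$ commutes with the star, $\widehat\Lambda g^-=0$.

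Fix $z_0$ outside a circle enclosing $\Sigma$. Take a contour that comes from infinity to $z_0$, staying outside the circle and starting in a direction where $e^{tz}$ decays. The contour then makes a loop that avoids $\Sigma$ and goes around exactly one point of $E$, and it returns to infinity along the first path. Let $\Psi(t)$ be the integral of $e^{tz}g^-(z)$ along this contour. Integration by parts produces no boundary terms, so $\Lambda\Psi=0$. The loop changes the sign of $g^-$, which gives

$$\Psi(t)=(\text{an entire function})-2\int_{z_0}^\infty e^{tz}g^-(z)\,dz .$$

When $t$ goes once around $0$, the tail of the path turns once in the opposite direction. This changes the last integral by $\pm2\pi i\,\mathcal Lg^-$, which is non-zero because $g^-$ is not a polynomial. The claim follows.

*Step 3: factoring in $\mathbb M[\log t]$.* By Steps 1 and 2, there is a Zariski dense open set $\Omega\subset\Gamma$ on which all $d+\tilde d$ functions $c$ are non-zero. Apply $\sigma\in\Omega$ to (9). The function $\sigma Z_X$ is a non-zero element of $\mathbb M$. By (10), every other factor has degree exactly one in the polynomial ring $\mathbb M[\log t]$. Hence $d=\tilde d$, and the monic linear factors on the two sides agree. That is, for some permutation $\pi$,

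$$\frac{\sigma G_i}{c_i(\sigma)G_i^\flat}=\frac{\sigma\tilde G_{\pi(i)}}{\tilde c_{\pi(i)}(\sigma)\tilde G^\flat_{\pi(i)}}\qquad\text{for all } i.$$

Let $\Gamma_\pi$ be the set of $\sigma\in\Gamma$ for which $\tilde G^\flat_{\pi(i)}\,\sigma G_i$ and $G_i^\flat\,\sigma\tilde G_{\pi(i)}$ are linearly dependent over $\mathbb C$ for every $i$. These functions depend regularly on $\sigma$ and lie in a fixed finite-dimensional space, so $\Gamma_\pi$ is closed. The finitely many sets $\Gamma_\pi$ cover $\Omega$, so by irreducibility one of them is all of $\Gamma$. We renumber so that this $\pi$ is the identity.

*Step 4: the quotients.* Let $u=G_i/\tilde G_i$. For every $\sigma\in\Gamma$, including the identity, $\sigma u$ is a non-zero constant multiple of $G_i^\flat/\tilde G_i^\flat$. Thus $u'/u$ is fixed by $\Gamma$ and is rational. In particular, the meromorphic function $u$ has finitely many zeros and poles. It is a quotient of entire functions of exponential type, so Hadamard's factorization theorem gives $u=R_i(t)e^{s_it}$. ∎

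**Proposition 2.** *Let $g,\tilde g$ have the form (6), and suppose that $\mathcal Lg=R(t)e^{st}\mathcal L\tilde g$ with $R$ rational. Then $E=\tilde E+s$. If also $g^+\ne0$, then $R$ is constant.*

*Proof.* By (4) we may assume that $s=0$. Write $R=a/b$ with non-zero polynomials $a,b$. Then $b(-\partial_z)g-a(-\partial_z)\tilde g$ is a polynomial, and so

$$b(-\partial_z)g^--a(-\partial_z)\tilde g^-\in\mathbb C(z).$$

The first term is a rational multiple of $\sqrt\Delta$. It is non-zero, since its transform is $b(t)\mathcal Lg^-$. In the same way, the second term is a non-zero rational multiple of $\sqrt{\tilde\Delta}$. If $\Delta\ne\tilde\Delta$, this contradicts the linear independence of $1,\sqrt\Delta,\sqrt{\tilde\Delta}$ over $\mathbb C(z)$. So $E=\tilde E$, and the two terms are equal.

Thus $\mathcal Lg^-=R\,\mathcal L\tilde g^-$. Subtracting this from the hypothesis gives

$$\sum\alpha_we^{wt}=R(t)\sum\tilde\alpha_we^{wt}.$$

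Distinct exponentials are linearly independent over $\mathbb C(t)$, so $\alpha_w=R(t)\tilde\alpha_w$ for all $w$. If some $\alpha_w\ne0$, then $R$ is constant. ∎

It remains to recover the limiting set from $E$. We use the classical argument for polynomial Pell equations. Suppose that two recurrences have the same $\Delta$, and put $\theta=r^{\tilde k}/\tilde r^{\,k}$. Since $1/\tilde r=-\tilde r^*/\tilde\gamma$, we have $\theta=a+b\sqrt\Delta$ with polynomials $a,b$. At infinity $\theta\to1$, and $\theta^*$ is bounded because $\theta\theta^*$ is constant. Hence $b=0$ and $a=1$, that is,

$$r^{\tilde k}=\tilde r^{\,k}. \tag{11}$$

**Theorem 1.** *Consider two families, of $d$ and of $\tilde d$ recurrences, that satisfy the assumptions of this section. Suppose that their sums of roots have the same limiting moments. Then $d=\tilde d$ and, after renumbering, there are $s_i\in\mathbb C$ with $\sum s_i=0$ such that*

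$$r_i(z)^{\tilde k_i}=\tilde r_i(z-s_i)^{k_i},\qquad F_i=e^{s_it}\tilde F_i,\qquad C_i=\tilde C_i+s_i .$$

*If $k_i=\tilde k_i$, then $Q_i(z)=\tilde Q_i(z-s_i)$ and $\gamma_i=\tilde\gamma_i$.*

*Proof.* The hypothesis says that $\prod F_i=\prod\tilde F_j$. Propositions 1 and 2, with $X=\{0\}$, give $d=\tilde d$ and $E_i=\tilde E_i+s_i$. The first identity is then (11). Taking its logarithmic derivative gives the second, and multiplying the second over $i$ gives $\sum s_i=0$. The other assertions follow from the first identity and its image under the star. ∎

### 1.1 Finite-$n$ relations

For finite $n$, equation (5) yields (9) only up to a high power of $t$. The following estimate makes it exact. It is a multiplicity estimate of the kind that Bertrand and Beukers [7] derived from the Fuchs relation. We need a bound that does not involve the entries of $A$, and we prove this version in the appendix.

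**Proposition 3.** *Let $Y$ solve a system $Y'=(A+B/t)Y$ in $\mu$ unknowns, where $A,B$ are constant, $A$ is diagonal and $\|B\|\le b$. Let $\ell$ be a constant row. If $\ell Y$ is holomorphic at $0$ and not identically zero, then its order of vanishing at $0$ is less than $\mu^2/2+2\mu b$.*

Let $\Phi$ be the difference of the two sides of (9), where $d,\tilde d\le\delta$ and $X$ has $m$ elements. Suppose that each of the systems (7) has at most $\kappa K$ unknowns and $\|B\|\le K$.

A Kronecker product of solutions solves the system formed with the Kronecker sums of the matrices $A$ and of the matrices $B$. The function $Z_X$ comes from a diagonal system with $m$ unknowns and $B=0$. We place the systems for the two sides of (9) in a block diagonal matrix. Then Proposition 3 applies to $\Phi$, with $\mu\le2m(\kappa K)^\delta$ and $b=\delta K$. We have

$$\frac{\mu^2}2+2\mu b<2\Big(\frac\mu2+b\Big)^2\le2m^2\big((\kappa+1)K\big)^{2\delta}.$$

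Therefore

$$\operatorname{ord}_0\Phi\ \ge\ 2m^2\big((\kappa+1)K\big)^{2\delta}\quad\Longrightarrow\quad\Phi\equiv0. \tag{12}$$

For the functions $F$ we may take $\kappa=2$, which gives the following.

**Corollary 1.** *If $d,\tilde d\le\delta$ and all $k_i,\tilde k_j\le K$, then Theorem 1 needs only the limiting moments of order less than $2(3K)^{2\delta}$.*

**Theorem 2.** *Let $d,\tilde d\le\delta$, and let $X$ be a multiset of $m\geq1$ numbers. Let each of $P_1,\dots,P_d,\tilde P_1,\dots,\tilde P_{\tilde d}$ be a term of a recurrence that satisfies the assumptions of this section with $k\le K$. Suppose that their degrees $N_i,\tilde N_j$ are at least $m^2(9K)^{2\delta}$, and that their multisets of roots satisfy*

$$X_1+\cdots+X_d=X+\tilde X_1+\cdots+\tilde X_{\tilde d}.$$

*Then $d=\tilde d$ and, after renumbering, there are $s_i\in\mathbb C$ with the following properties.*

*(a) $X$ is the point $\sum s_i$, repeated $m=\prod N_i/\tilde N_i$ times.*

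*(b) $E_i=\tilde E_i+s_i$.*

*(c) The order of $H_i/D_i$ at any $z\in\mathbb C\cup\{\infty\}$ is $N_i/\tilde N_i$ times the order of $\tilde H_i/\tilde D_i$ at $z-s_i$.*

*(d) If $N_i=\tilde N_i$, then $P_i(z)=\tilde P_i(z-s_i)$.*

*Proof.* Let $g_i=\phi_i'/\phi_i$ and $G_i=\mathcal Lg_i$, and define $\tilde g_j$ and $\tilde G_j$ in the same way. By (5), and by (12) with $\kappa=8$, identity (9) holds exactly.

By (3), $2g_i^+$ is the logarithmic derivative of $H_i/D_i$, and it is non-zero by (2). Propositions 1 and 2 therefore give $d=\tilde d$, property (b), and $G_i=R_ie^{s_it}\tilde G_i$ with $R_i$ constant. Setting $t=0$ gives $R_i=N_i/\tilde N_i$, and substituting in (9) gives (a).

The function $g_i(z)-R_i\tilde g_i(z-s_i)$ has zero transform and vanishes at infinity, so it is zero. Comparing the residues of the rational parts gives (c).

If $R_i=1$, then $\phi_i(z)$ and $\tilde\phi_i(z-s_i)$ have the same logarithmic derivative and the same leading term, so they are equal. Since $P_i=2\phi_i^+$ and $\tilde P_i=2\tilde\phi_i^+$, this gives (d). ∎

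## 2. Recovering chains from spectra of lattices

Inverse problems for lattices built from chains have mostly been studied with labelled data. Kappeler [8] considered completely separable periodic Schrödinger operators on $\mathbb Z^d$ with equal periods. He showed that the eigenvalues at every quasi-momentum determine the Floquet spectra of the one-dimensional factors up to constants. Liu [9] extended this to arbitrary periods and to factors of any dimension. For $d\ge3$ and coprime periods, Liu [10] also showed that the Fermi variety at one energy is enough. In these results the quasi-momentum distinguishes the axes, and this information is missing from a plain list of eigenvalues.

With unlabelled data, Gieseker, Knörrer and Trubowitz [11] recovered the Bloch variety from the density of states. Their result is for generic real potentials on $\mathbb Z^2$, under arithmetic conditions on the periods. For finite graphs, Mednykh, Mednykh and Sokolova [12] proved that unweighted Cartesian products of cycles are distinguished from each other by their Laplacian spectra. Like us, they use the fact that the heat trace is multiplicative.

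The results below need only the unlabelled eigenvalues of one sufficiently large lattice, and they allow all complex periodic entries with non-zero couplings. They concern one-dimensional factors only, and they compare Kronecker sums only with other Kronecker sums. Section 2.1 verifies condition (2) for chains, Section 2.2 proves the main theorem, and Section 2.3 gives examples.

### 2.1 Initial conditions for chains and their Laplacians

Let a chain $M$ have diagonal entries $a_j$ and products $u_j=M_{j,j+1}M_{j+1,j}\ne0$, both of period $k$. Its *length* is its dimension $N=nk+l$, where $0\le l<k$. Let $P_{[i,j]}$ be the monic characteristic polynomial of the section with indices $i,\dots,j$, and let it be $1$ for an empty section. As in [1], expansion of the determinant gives

$$P_{[i,j]}=\mathbf e_1^TU(i)\cdots U(j)\,\mathbf e_1,\qquad U(j)=\begin{bmatrix}z-a_j&-u_j\\1&0\end{bmatrix}.$$

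Put $U=U(1)\cdots U(k)$ and $V=U(1)\cdots U(l)$. By the Cayley–Hamilton theorem, the polynomials $p_n=P_{[1,nk+l]}=\mathbf e_1^TU^nV\mathbf e_1$ satisfy (1), with $Q=\operatorname{tr}U$ and $\gamma=-u_1\cdots u_k$.

**Proposition 4.** *For a chain,*

$$H=-u_k\,(u_1\cdots u_l)\,P_{[1,k-1]}\,P_{[l+2,l+k]}.$$

*In particular, $H/D$ has a zero of order exactly two at infinity, and (2) holds.*

*Proof.* We have

$$\begin{bmatrix}p_0&p_1\\p_1&p_2\end{bmatrix}=\begin{bmatrix}\mathbf e_1^T\\ \mathbf e_1^TU\end{bmatrix}\,V\,\begin{bmatrix}\mathbf e_1&V^{-1}UV\mathbf e_1\end{bmatrix}.$$

The first factor has determinant $U_{12}=-u_kP_{[1,k-1]}$, and $\det V=u_1\cdots u_l$. The determinant of the last factor is the $(2,1)$ entry of $V^{-1}UV=U(l+1)\cdots U(l+k)$, which is $P_{[l+2,l+k]}$. ∎

The Laplacian of a path is not periodic at its two corners, so it needs separate treatment. Let the path have $N$ vertices and positive edge weights $\omega_j$ of period $k$. We take the Laplacian to be $J^TJ$, where $J$ has the $N-1$ independent rows $\sqrt{\omega_j}\,(\mathbf e_{j+1}-\mathbf e_j)^T$.

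The matrix $JJ^T$ is a chain with $a_j=2\omega_j$ and $u_j=\omega_j\omega_{j+1}$, and all its finite sections are positive definite. If $p_n$ are its characteristic polynomials, then those of the Laplacian are $zp_n$. They satisfy the same recurrence, with $H$ multiplied by $z^2$. By Proposition 4, this new $H$ has degree $2k$ and a zero of order exactly two at $0$.

For a real symmetric periodic chain, the zeros of $D$ are real. The smallest one is simple, and it is the bottom of the spectrum of the doubly infinite chain [13, Chapter 7]. Here the doubly infinite chain is non-negative and annihilates the periodic sequence $\omega_j^{-1/2}$, so the smallest zero is $0$. Thus for a Laplacian,

$$E\subset\mathbb R,\qquad\min E=0,\qquad H/D\text{ has a simple zero at }0. \tag{13}$$

In particular, (2) holds again.

### 2.2 Cospectral Kronecker sums

We call two matrices *cospectral* if they have the same characteristic polynomial.

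**Theorem 3.** *Let $L=M_1\oplus\cdots\oplus M_d$ and $\tilde L=\tilde M_1\oplus\cdots\oplus\tilde M_{\tilde d}$, where $1\le d,\tilde d\le\delta$. Let all summands be chains with periods at most $K$ and lengths at least two. Assume one of the following.*

*(i) All chains of $L$ and $\tilde L$ have length at least $(9K)^{2\delta}$.*

*(ii) All chains of $L$ have length at least $(9K)^{\delta\cdot3^\delta}$.*

*Then $L$ and $\tilde L$ are cospectral if and only if $d=\tilde d$ and, after renumbering, $M_i$ is cospectral with $\tilde M_i+s_iI$, for some numbers $s_i$ with $\sum s_i=0$.*

*The same holds, with all $s_i=0$, when the summands are instead Laplacians of paths whose positive weights have periods at most $K$.*

*Proof.* The eigenvalues of a Kronecker sum are the sums of the eigenvalues of its summands. This proves the "if" part. For the converse, suppose that $L$ and $\tilde L$ are cospectral.

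We first show that whenever Theorem 2 applies to such summands, it gives $N_i=\tilde N_i$ for every $i$. For chains, this follows from (c) at $z=\infty$ and Proposition 4. For Laplacians, (b) and (13) give $s_i=0$, and we then use (c) at $z=0$. In both cases (a) gives $m=1$, and (d) gives $P_i(z)=\tilde P_i(z-s_i)$.

Under (i), we apply this with $X=\{0\}$, which proves the assertion.

Under (ii), order the lengths in $\tilde L$ so that $\tilde N_1\le\cdots\le\tilde N_{\tilde d}$, and put

$$\Pi_j=(9K)^\delta\,\tilde N_1\cdots\tilde N_j\qquad(0\le j\le\tilde d).$$

If $\tilde N_{j+1}<\Pi_j^2$, then $\Pi_{j+1}<\Pi_j^3$. This cannot happen for every $j<\tilde d$, since we would get

$$\dim\tilde L<\Pi_{\tilde d}<\Pi_0^{3^\delta}\le\dim L.$$

Let $j$ be the least index with $\tilde N_{j+1}\ge\Pi_j^2$. Then $\Pi_j^2\le\Pi_0^{2\cdot3^j}\le\Pi_0^{3^\delta}$, so all lengths in $L$ are also at least $\Pi_j^2$.

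Let $X$ be the spectrum of $\tilde M_1\oplus\cdots\oplus\tilde M_j$, or $\{0\}$ if $j=0$. It has $m=\tilde N_1\cdots\tilde N_j$ elements, and $m^2(9K)^{2\delta}=\Pi_j^2$. So Theorem 2 applies to $X$, the summands of $L$, and $\tilde M_{j+1},\dots,\tilde M_{\tilde d}$. It gives $m=1$. Hence $j=0$, and we conclude as under (i). ∎

The limiting result of Section 1 takes the following form for lattices.

**Corollary 2.** *Let $L$ and $\tilde L$ be Kronecker sums of at most $\delta$ chains with periods at most $K$. Keep the entries fixed and let all lengths tend to infinity. Suppose that*

$$\lim\frac{\operatorname{tr}L^j}{\dim L}=\lim\frac{\operatorname{tr}\tilde L^j}{\dim\tilde L}\qquad\text{for } 0\le j<2(3K)^{2\delta},$$

*as is the case when the two lattices have the same density of states. Then they have the same number of chains. After renumbering, and after shifts that add up to zero, corresponding chains have the same $Q$ and $\gamma$ when read with a common period.*

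*Proof.* Apply Theorem 1 and Corollary 1. Reading a chain with period $qk$ replaces $r$ by $r^q$ and leaves $F$ unchanged. For a given period, $F$ determines $r'/r$, and hence $r$, $Q$ and $\gamma$. ∎

For Schrödinger operators, where $u_j=1$, this conclusion is Floquet isospectrality of the factors. Thus, for completely separable potentials, the recovery theorems of [8, 9] need only the density of states, provided the axes may be permuted.

### 2.3 Examples

1. **The chains $S_k$.** For odd $k$, the chain $S_k$ of [1] has $a_j=0$ and $u_j=(-1)^{j+1}$ for $1\le j\le k$. Its first two limiting moments are $0$ and $2/k$, so no two of these chains are related by a shift. By Theorem 1, the limiting moments of $S_{k_1}\oplus\cdots\oplus S_{k_d}$ determine $d$ and the multiset of odd numbers $k_i$.

2. **The support is not enough.** Chains of period one can have any real interval as their limiting set, and $[-2,2]+[-2,2]=[-1,1]+[-3,3]$. So the moments in Theorem 1 cannot be replaced by the region that the eigenvalues fill.

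3. **Short chains.** The adjacency matrix of the path on four vertices has eigenvalues $\pm\frac{\sqrt5}2\pm\frac12$. It is cospectral with a Kronecker sum of two chains of length two, so even $d$ can be lost.

   The bound on the lengths must also grow with $K$. Let $N$ be even with $4\le N\le K$, and put $X=\{10,20,\dots,5N\}$ and $X'=\{20,40,\dots,10N\}$. Any $N$ distinct real numbers form the spectrum of a Jacobi matrix, which can be read as a chain of period $N$. The two pairs of spectra

   $$\big(X+\{0,1\},\ X'+\{0,2\}\big)\qquad\text{and}\qquad\big(X+\{0,2\},\ X'+\{0,1\}\big)$$

   have the same sum. The four sets have different diameters, so none is a shift of another.

4. **Kronecker products.** The periodic graphs of [1] also include Kronecker products of chains. For these the analogue of Theorem 3, with scalings in place of shifts, is false. Let $M$ and $\tilde M$ have period two and length $2n+1$, where $n\ge1$, with

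   $$(a_1,a_2;u_1,u_2)=(1,0;1,6)\qquad\text{and}\qquad(-1,2;2,3)$$

   respectively. Both have $Q=z^2-z-7$, $\gamma=-6$ and $p_1=Qp_0$. For $M$ we have $p_0=z-1$, and for $\tilde M$ we have $p_0=z+1$. Their spectra therefore differ only in the replacement of one eigenvalue $1$ by $-1$.

   Let $A$ be the adjacency matrix of the path on $2n$ vertices. Its spectrum is symmetric about $0$, so $A\otimes M$ and $A\otimes\tilde M$ are cospectral for every $n$. However, $\operatorname{tr}M^2=\operatorname{tr}\tilde M^2>0$, while $\operatorname{tr}M=n+1$ and $\operatorname{tr}\tilde M=n-1$. So $M$ is not cospectral with any multiple of $\tilde M$.

## 3. Summary

We showed that sums of roots of monic three-term recurrences satisfying (2) determine the limiting curves of each recurrence, up to order and translation. A multiplicity estimate extended the argument to finite $n$. As a result, the spectrum of a Kronecker sum of sufficiently long chains determines the number of chains, their lengths, and their spectra up to shifts. This holds among all Kronecker sums with given bounds on the periods and the number of chains, and the required length does not depend on the entries. The same is true for Laplacians of paths with positive periodic weights, but the analogue for Kronecker products is false.

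We do not claim that the bound $(9K)^{2\delta}$ is sharp. For $\delta\ge2$ the best bound grows at least linearly in $K$, and we do not know whether it must depend on $\delta$.

## Appendix

### Proof of Proposition 3

Let $\Phi=\ell Y$, and let $\nu$ be its order at $0$. For row vectors put $\nabla v=v'+v(A+B/t)$, and let $\ell_j=\nabla^j\ell$. Each $\ell_j$ is a polynomial in $1/t$ of degree at most $j$. For every solution $\mathcal Y$ of the system we have $(\ell\mathcal Y)^{(j)}=\ell_j\mathcal Y$.

Let $q$ be the largest integer for which $\ell_0,\dots,\ell_{q-1}$ are linearly independent over $\mathbb C(t)$. Then $1\le q\le\mu$, and

$$\ell_q=\eta\,\ell_{q-1}+\sum_{j<q-1}\xi_j\ell_j$$

with $\eta,\xi_j$ rational. Thus all the functions $\ell\mathcal Y$ satisfy one scalar equation of order $q$. They fill its solution space, because at a generic point the rows $\ell_0,\dots,\ell_{q-1}$ are independent and the value of $\mathcal Y$ is arbitrary.

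Complete $\Phi$ to a basis of this space, and let $W$ be the Wronskian of the basis. Then $W\not\equiv0$ and $W'=\eta W$. We compare the residues of $\eta$.

*At a point $t\ne0$.* Every branch of $W$ is holomorphic there, so the residue of $\eta$ is a non-negative integer.

*At $t=0$.* Gronwall's inequality gives $\mathcal Y=\mathcal O(|t|^{-b})$, uniformly for $|\arg t|\le\pi$. In the Wronskian matrix, the $j$-th derivative of $\Phi$ is $\mathcal O(|t|^{\nu-j})$, and the $j$-th derivative of each other basis element is $\mathcal O(|t|^{-b-j})$. Hence

$$W=\mathcal O\big(|t|^{\nu-(q-1)b-q(q-1)/2}\big)$$

in all directions. So $\eta$ has at most a simple pole at $0$, and

$$\operatorname{Re}\operatorname{res}_0\eta\ \ge\ \nu-(q-1)b-\frac{q(q-1)}2. \tag{14}$$

*At infinity.* Put $v=\ell_0\wedge\cdots\wedge\ell_{q-1}$. Let $A_q$ and $B_q$ be the matrices by which $A$ and $B$ act as derivations on the $q$-th exterior power. Then $A_q$ is diagonal, $\|B_q\|\le qb$, and

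$$v'+v\Big(A_q+\frac{B_q}t\Big)=\eta v .$$

Since $v$ is a non-zero polynomial in $1/t$, we can write $v=t^{-a}(v_0+v_1/t+\cdots)$ with $a\ge0$ and $v_0\ne0$. The equation shows that $\eta$ is bounded at infinity, say $\eta=\eta_0+\eta_1/t+\cdots$. Its first two coefficients give

$$v_0A_q=\eta_0v_0,\qquad v_1(A_q-\eta_0)+v_0B_q=(\eta_1+a)v_0 .$$

Let $\Pi$ be the coordinate projection onto $\ker(A_q-\eta_0)$. Multiplying the second equation on the right by $\Pi$ gives $v_0B_q\Pi=(\eta_1+a)v_0$. Taking the sum of the absolute values of the entries on each side gives $|\eta_1+a|\le qb$. Therefore $\operatorname{Re}\eta_1\le qb$.

Finally, $\eta_1$ is the sum of the residues of $\eta$ at all finite points. Combining the last bound with (14), we obtain

$$\nu\le\frac{q(q-1)}2+(2q-1)b<\frac{\mu^2}2+2\mu b .\qquad\blacksquare$$
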